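# What Inverse Demand Reveals about the Mean Price Elasticity: Sharp One-Sided Bounds without Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonparametric instrumental variable estimators recover inverse demand in mean square, while the mean own-price elasticity depends on the inverse of its Jacobian. We ask which values the mean elasticity can approach when inverse demand converges and only economic restrictions are imposed. We give the exact answer for any number of products. Under connected substitutes, every value is possible. If price also enters through a linear index, the smallest possible value is the mean Cournot elasticity. Under linear random utility with an unrestricted random price coefficient, it is the true mean elasticity, although the functional is not convex. None of these restrictions gives an upper bound. The same endpoints are the exact limits of uniformly valid inference, even with complete instruments. We construct a lower confidence bound that is valid in finite samples and converges to the sharp endpoint.

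## 1. Introduction

Price elasticities are the main output of most demand studies. In the nonparametric model of Berry and Haile (2014), they are obtained in two steps. Inverse demand is estimated by nonparametric instrumental variables (NPIV), and its Jacobian is then inverted market by market. Bakhitov (2026) treats the mean own-price elasticity as a nonlinear functional of the first step and proposes to debias it automatically. The appeal of that approach is that it accommodates machine learning estimators for which little more than a mean square rate is known.

Mean square convergence does not control derivatives. For an average derivative this is harmless, because one can integrate by parts. The matrix inverse in the elasticity prevents that step. On the other hand, demand systems obey strong shape restrictions, and practitioners impose them to stabilize estimated elasticities. This raises the question we study: *if inverse demand is known to arbitrary precision in mean square and satisfies the restrictions of economic theory, what is known about the mean elasticity?*

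Let $\theta$ be the true mean own-price elasticity, in absolute value. Let $\theta^{\rm Cour}$ be the mean elasticity obtained by holding rivals' quantities fixed instead of their prices. Our main result determines the set of possible limits.

| Restriction on demand | Possible limits of the mean elasticity |
|---|---|
| Connected substitutes | $[0,\infty]$ |
| Connected substitutes, price in a linear index | $[\theta^{\rm Cour},\infty]$ |
| Linear random utility, any random price coefficient | $[\theta,\infty]$ |

The Cournot elasticity appears although the model has no supply side. The third row is the least expected. Linear random utility is used in Bakhitov (2026) to derive a symmetric representation of inverse demand. We find that it also prevents small estimation errors from making demand look less elastic on average.

We then show that the table describes exactly what data can establish without smoothness bounds. No finite upper confidence bound is possible, and no lower bound can improve on the left endpoint. The least elastic demand system that passes a GMM test attains that endpoint. For a single-product Bertrand firm, $1/\theta$ is the harmonic mean of the Lerner index. Under random utility, data can therefore place a sharp ceiling on this measure of market power, but they cannot bound it away from zero.

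The paper relates to three strands of literature. The first concerns flexible demand estimation. Compiani (2022), Brand and Smith (2026), and Monardo (2026) impose economic restrictions on sieve estimators of inverse demand. The theory for nonlinear NPIV functionals in Chen and Christensen (2018) and Breunig and Chen (2022) works within smoothness classes. Fuertes-Pina (2026) identifies mean elasticities under a control function restriction, which we do not impose. Brandt, Sørensen, and Fosgerau (2026) characterize when a given additive random utility model has locally Lipschitz demand and inverse demand. Their elasticity bounds concern one taste distribution and exclude random price coefficients. We let the taste distribution vary freely.

The second strand concerns the limits of nonparametric inference (Bahadur and Savage, 1956). The link between semicontinuity and one-sided confidence bounds, and the idea of minimizing a functional over a confidence set, are taken from Donoho (1988). For NPIV, Canay, Santos, and Shaikh (2013) and Graham and Rotnitzky (2026) give impossibility results for tests of completeness and for linear functionals, respectively. Freyberger and Horowitz (2015) and Chetverikov and Wilhelm (2017) study the gains from shape restrictions. To our knowledge, the semicontinuous envelope of the elasticity functional has not been determined under any of our three restrictions.

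The third strand supplies our tools. The constructions use lamination (Kohn and Strang, 1986; Müller and Šverák, 2003). The random utility argument is in the spirit of polyconvexity and compensated compactness (Ball, 1977; Murat, 1978; Tartar, 1979). The pointwise ordering of the two elasticities is classical (Houck, 1965; Vives, 1985). What is new is that the smaller one is the exact envelope of the larger.

Section 2 introduces the model. Section 3 characterizes the limits of the mean elasticity, and Section 4 develops the consequences for inference. Section 5 concludes. Proofs are in the Appendix.

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|h\|^2=\mathbb E|h(\omega)|^2$. The unit vectors of $\mathbb R^J$ are $\iota_1,\dots,\iota_J$, and $\iota_0=0$. The adjugate of $B$ is $\operatorname{adj}B$. The space $C_c(U)$ consists of continuous functions with compact support in $U$, and $\Rightarrow$ denotes weak convergence.

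## 2. The mean elasticity functional

### 2.1. Model

A market has $J\ge1$ inside goods and an outside good $0$. Shares lie in $\Delta=\{s\in\mathbb R^J:s_k>0,\ \sum_ks_k<1\}$, and $s_0=1-\sum_ks_k$. Demand is
$$s=\sigma(\delta,p),\qquad \delta=x+\xi,\qquad \mathbb E[\xi\mid z]=0,$$
where the instruments $z=(x,\tilde z)$ include the special regressors $x$. Other product characteristics are held fixed. With $\omega=(s,p)$ and $h(\cdot,p)=\sigma(\cdot,p)^{-1}$, the NPIV equation is
$$\mathbb E[h(\omega)\mid z]=x.\tag{1}$$

Let $A=\partial_sh$ and $C=\partial_ph$. By the implicit function theorem,
$$B\equiv\partial_\delta\sigma=A^{-1},\qquad S\equiv-\partial_p\sigma=A^{-1}C.$$
Fix a product $j$. Its mean own-price elasticity, in absolute value, is
$$\theta(h)=\mathbb E\left[\frac{p_j}{s_j}S_{jj}(\omega)\right].\tag{2}$$
In the notation of Bakhitov (2026, Section 8), $h_k=\log(s_k/s_0)-\gamma(\omega_k)$, $A=L-\Gamma^s$, $C=-\Gamma^p$, and $\theta=-\theta_{jj}$. As there, the distribution of the observable $\omega$ stays fixed when $h$ varies. We do not impose permutation invariance, which places no restriction on $h$ when the products have distinct fixed characteristics.

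**Assumption 1.** *The density $f$ of $\omega$ is bounded, continuous, and positive on a bounded open set $\Omega$, and is zero elsewhere. The closure of $\Omega$ lies in $\Delta\times(0,\infty)^J$.*

### 2.2. Economic restrictions

Let $\mathcal M$ be the open convex cone of $J\times J$ matrices with negative off-diagonal entries and positive column sums. Every such matrix has an inverse with nonnegative entries. We consider three classes of inverse demand functions.

*Connected substitutes.* The class $\mathcal H_C$ consists of the $C^1$ maps $h:\Delta\times\mathbb R^J\to\mathbb R^J$ such that each $h(\cdot,p)$ is a diffeomorphism onto $\mathbb R^J$ and $B,S\in\mathcal M$ everywhere. This is a strict form of the condition of Berry, Gandhi, and Haile (2013), imposed in both $\delta$ and $-p$.

*Price in the index.* The class $\mathcal H_I$ consists of the $h\in\mathcal H_C$ of the form $h(s,p)=g(s)+\beta p$, with an unknown scalar $\beta>0$. Here $p=(\delta-g(s))/\beta$, so the mean Cournot elasticity is
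$$\theta^{\rm Cour}(h)=\mathbb E\left[\frac{\beta p_j}{s_jA_{jj}}\right].$$

*Linear random utility.* The class $\mathcal H_R$ consists of the $h\in\mathcal H_C$ for which the share of each good $k=0,\dots,J$ is the probability that $k$ uniquely maximizes
$$\delta_k-\alpha p_k+\epsilon_k,\qquad \delta_0=p_0=0.\tag{3}$$
The joint distribution of $(\alpha,\epsilon)\in(0,\infty)\times\mathbb R^{J+1}$ does not depend on $(\delta,p)$ and is otherwise unrestricted. This is Assumption D.3 of Bakhitov (2026), with tastes for the fixed characteristics absorbed into $\epsilon$.

**Example 1. Logit.** Let $\ell_k=\log(s_k/s_0)$ and $h^0_k=\ell_k+\beta p_k$. This function belongs to all three classes, and
$$\theta(h^0)=\mathbb E[\beta p_j(1-s_j)],\qquad \theta^{\rm Cour}(h^0)=\mathbb E\left[\frac{\beta p_js_0}{s_0+s_j}\right].$$
For $\lambda\in(0,1)$, put $h^n_k=h^0_k+\lambda\sin(n\ell_k)/n$. Then $h^n\in\mathcal H_I$ and $h^n\to h^0$ uniformly. By periodic averaging,
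$$\theta(h^n)=\mathbb E\left[\frac{\beta p_j(1-s_j)}{1+\lambda\cos n\ell_j}\right]\longrightarrow\frac{\theta(h^0)}{\sqrt{1-\lambda^2}}.$$
The Gateaux derivative in the direction $h^n-h^0$ is $-\lambda\mathbb E[\beta p_j(1-s_j)\cos n\ell_j]$, which tends to zero. Thus the linearization remainder does not vanish, and the quadratic remainder bound in Assumption 12 of Bakhitov (2026) fails at the logit model.

## 3. Limits of the mean elasticity

For $h^0\in\mathcal H$, let $\Lambda(h^0,\mathcal H)\subset[0,\infty]$ be the set of limits of $\theta(h^n)$ along sequences $h^n\in\mathcal H$ with $\|h^n-h^0\|\to0$.

**Theorem 1.** *Suppose Assumption 1 holds. For every $h^0$ in the respective class,*

1. $\Lambda(h^0,\mathcal H_C)=[0,\infty]$;
2. $\Lambda(h^0,\mathcal H_I)=[\theta^{\rm Cour}(h^0),\infty]$;
3. $\Lambda(h^0,\mathcal H_R)=[\theta(h^0),\infty]$.

*Every value in these sets is attained along a sequence that converges uniformly on $\Omega$.*

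By passing to subsequences, the convergence of $h^n$ can be made as fast as desired. No mean square rate therefore shrinks these sets. Moreover, a Riesz representer and a quadratic remainder bound together imply mean square continuity. These two hypotheses of Theorem 4 in Bakhitov (2026) cannot both hold for the elasticity at any $h^0$, even if the estimator is constrained to one of the three classes. Two-sided debiased inference needs an additional argument that controls more than the level of the estimator.

The first two parts rest on an invariance. Multiplying a row of $(A,C)$ by a positive number changes neither $S$ nor the substitutes condition. A component of $h$ can thus be replaced by a fine staircase, and its gradient on the nearly flat steps can be pointed in a new direction. In $\mathcal H_C$ every row can be redirected. In $\mathcal H_I$ the price coefficient is constant, and only the rivals' rows can be rescaled without affecting $S_{jj}$. The least elasticity compatible with row $j$ alone is the Cournot elasticity.

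The lower bound in the third part holds for the entire Slutsky matrix.

**Theorem 2.** *Suppose Assumption 1 holds, $h^n,h^0\in\mathcal H_R$, and $\|h^n-h^0\|\to0$. Then, for every $q\in\mathbb R^J$ and every bounded continuous $w\ge0$ on $\Omega$,*
$$\liminf_{n\to\infty}\int_\Omega w\,q'S^nq\,d\omega\ \ge\ \int_\Omega w\,q'S^0q\,d\omega.$$

No uniform bound on densities, moments, or price coefficients is required. If $\alpha$ is a known constant, the result is easy: $A$ is symmetric, and $q'A^{-1}q$ is convex on positive definite matrices. With a random coefficient that argument is unavailable. Already for $J=1$ the integrand is the nonconvex ratio $C/A$. Slutsky symmetry is vacuous in that case, so Theorem 1(1) shows that it cannot replace (3).

The proof uses the geometry of (3). Each consumer switches goods across hyperplanes in $(\delta,p)$-space. After a change of variables, the integral in Theorem 2 becomes an average over groups of $J+1$ consumers who are simultaneously indifferent. We split it into a convex term and a nonnegative determinant. The determinant vanishes for every group whose hyperplanes fail to be transversal. Transversal intersections are stable under weak convergence of the taste distribution, so neither term can fall in the limit.

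## 4. Inference without smoothness

Let $\mathcal H$ be one of the three classes, and let $\underline\theta(h)=\min\Lambda(h,\mathcal H)$. Fix $M<\infty$. The model $\mathcal P$ consists of the pairs $(P,h)$ such that:

- $h\in\mathcal H$ and $\sup_\Omega|h|<M$;
- under $P$, $\omega$ has density $f$ and equation (1) holds;
- the instruments are boundedly complete: if $\zeta$ is bounded and $\mathbb E[\zeta(\omega)\mid z]=0$, then $\zeta(\omega)=0$ almost surely.

Thus $\theta(h)$ is point identified throughout $\mathcal P$. We observe $T$ independent markets. Taking $f$ as known strengthens the negative result, and we relax this for the positive result below.

The negative result applies at designs in which the special regressors vary continuously.

**Assumption 2.** *Given $(\omega,\tilde z)$, the vector $x$ has a Lebesgue density concentrated on a fixed open convex set $\mathcal X$. For every bounded measurable $\zeta$, the function $\mathbb E[\zeta(\omega)\mid x,\tilde z]$ has a version that is $C^1$ in $x\in\mathcal X$. Its value and gradient are bounded by a fixed multiple of $\sup_\Omega|\zeta|$.*

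For example, fix any $h^0$ and let $(\delta,p)$ given $z$ follow the exponential tilt, with mean $z$, of the uniform distribution on a box of positive prices and arbitrary indices. Let $z$ be uniform on a smaller interior box. This design satisfies (1), completeness, and Assumptions 1 and 2.

**Theorem 3.** *Suppose Assumption 1 holds and $(P^0,h^0)\in\mathcal P$ satisfies Assumption 2. Fix $T$ and $\tau\in(0,1)$.*

1. *If a statistic $\hat U$ satisfies $P(\hat U\ge\theta(h))\ge1-\tau$ throughout $\mathcal P$, then $P^0(\hat U=\infty)\ge1-\tau$.*
2. *If a statistic $\hat L$ satisfies $P(\hat L\le\theta(h))\ge1-\tau$ throughout $\mathcal P$, then $P^0(\hat L\le\underline\theta(h^0))\ge1-\tau$.*

We now attain the second bound. Let $\psi_1,\psi_2,\dots$ be continuous functions of $z$ with $\sum_m\sup\psi_m^2\le1$ whose integrals determine finite signed measures. Suitably scaled sines and cosines with rational frequencies will do. Define
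$$\hat Q(h)=\sum_{m=1}^\infty\left|\frac1T\sum_{t=1}^T\psi_m(z_t)\{h(\omega_t)-x_t\}\right|^2,$$
$$\hat\theta_T=\inf\left\{\theta(h):h\in\mathcal H,\ \sup_\Omega|h|<M,\ \hat Q(h)<\frac{M^2}{\tau T}\right\},\tag{4}$$
with $\inf\emptyset=\infty$.

**Theorem 4.** *Suppose Assumption 1 holds, and let $(P,h^0)\in\mathcal P$.*

1. *For every $T$ and $\tau$, $P(\hat\theta_T\le\underline\theta(h^0)\le\theta(h^0))\ge1-\tau$.*
2. *If $\tau=\tau_T$ satisfies $T\tau_T\to\infty$, then $\liminf_T\hat\theta_T\ge\underline\theta(h^0)$ almost surely.*

*If in addition $\tau_T\to0$, then $\hat\theta_T\xrightarrow{p}\underline\theta(h^0)$.*

Under linear random utility, (4) is therefore both a valid lower confidence bound and, with $\tau_T\to0$ slowly, a consistent estimator of the mean elasticity. It requires no bandwidth, sieve dimension, Riesz representer, or bound on ill-posedness. Over $\mathcal H_I$, the same procedure estimates the mean Cournot elasticity, and Theorem 3 shows that no valid procedure does better.

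If $f$ is unknown, it can be replaced in the objective of (4) by a nonnegative lower confidence band. The coverage error then increases by at most that of the band. The second conclusion survives if the band converges to $f$ locally uniformly almost surely, because our lower semicontinuity proofs allow any bounded continuous nonnegative weight.

## 5. Conclusion

We have determined what mean square knowledge of inverse demand implies for the mean own-price elasticity. Connected substitutes alone imply nothing. A linear price index secures the Cournot elasticity as a lower bound, and linear random utility secures the true elasticity. These are also the exact limits of uniformly valid inference.

An upper bound must come from further assumptions, such as bounds on derivatives or restrictions on the distribution of $\xi$ beyond its conditional mean. We have not derived a convergence rate for (4) or an algorithm for computing it. The joint set of limits for several products under $\mathcal H_I$ also remains open.

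## Appendix A. Proofs of results

### A.1. Preliminaries

We say that $\phi^n$ *converges continuously* to $\phi$ at $y$ if $\phi^n(y^n)\to\phi(y)$ whenever $y^n\to y$. We use three standard facts.

**(F1)** (Hadamard.) A proper $C^1$ map between open convex subsets of $\mathbb R^J$ with nonsingular Jacobian is a diffeomorphism. In particular, a bounded $C^1$ perturbation of $h\in\mathcal H_C$ stays in $\mathcal H_C$ if it preserves $A^{-1},A^{-1}C\in\mathcal M$.

**(F2)** (Helly and Pólya.) Consider uniformly bounded functions on an open box that are monotone in each coordinate, in common directions. Some subsequence converges continuously at almost every point. If the sequence converges on a dense set to a continuous function, it converges locally uniformly. This applies to each component of $\sigma$ when $h\in\mathcal H_C$.

**(F3)** (Williams–Daly–Zachary; see McFadden, 1981.) For $h\in\mathcal H_R$, the map $\sigma(\cdot,p)$ is the gradient of a convex, 1-Lipschitz function $W(\cdot,p)$, normalized by $W(0,p)=0$. Hence $B\in\mathcal M$ is symmetric and positive definite, and $h(\cdot,p)$ is strictly monotone.

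Write $\Omega_p=\{s:(s,p)\in\Omega\}$ and $u=(\delta,p)$. The set $U=\{(h^0(s,p),p):(s,p)\in\Omega\}$ is bounded and open.

**Lemma A.1.** *(i) If $h^n,h^0\in\mathcal H_C$ and $\sigma^n\to\sigma^0$ pointwise, then $h^n\to h^0$ uniformly on $\Omega$. (ii) If $h^n,h^0\in\mathcal H_R$ and $h^n\to h^0$ almost everywhere on $\Omega$, then $\sigma^n\to\sigma^0$ locally uniformly on $U$.*

*Proof.* (i) By (F2), the convergence is locally uniform. Fix a small $r>0$. For large $n$ and all $(s,p)\in\Omega$, the map
$$\tilde s\mapsto s+\tilde s-\sigma^n(h^0(\tilde s,p),p)$$
sends the ball $|\tilde s-s|\le r$ into itself. By Brouwer's theorem it has a fixed point, at which $h^n(s,p)=h^0(\tilde s,p)$. Uniform continuity of $h^0$ near $\bar\Omega$ gives the claim.

(ii) We use the device of Minty (1962). For almost every $p$, convergence holds almost everywhere on $\Omega_p$. Fix such a $p$ and a point $(\delta,p)\in U$. Let $\bar s$ be a limit point of $\sigma^n(\delta,p)$. Monotonicity gives $(\sigma^n(\delta,p)-s)'(\delta-h^n(s,p))\ge0$. Therefore
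$$(\bar s-s)'(\delta-h^0(s,p))\ge0$$
for almost every $s\in\Omega_p$, and by continuity for all of them. Put $s^*=\sigma^0(\delta,p)$ and take $s=s^*+t(\bar s-s^*)$ with small $t>0$. Then $(s-s^*)'(h^0(s,p)-h^0(s^*,p))\le0$, and strict monotonicity forces $\bar s=s^*$. Thus $\sigma^n\to\sigma^0$ on a dense subset of $U$, and (F2) applies. ∎

### A.2. Lower semicontinuity under random utility

We first make the space of consumers compact. After division by $1+\alpha$, utility takes the form
$$V_k(u,i)=b\delta_k-ap_k+\epsilon_k,\qquad b=1-a,\qquad i=(a,\epsilon).$$
Let $R>0$ bound all coordinates of the points of $U$. Subtract $\max_k\epsilon_k$ from every $\epsilon_k$, and raise any value below $-3R$ to $-3R$. No choice on $U$ changes. On $U$, each member of $\mathcal H_R$ is therefore generated by a probability measure $F$ on
$$\mathcal T=[0,1]\times[-3R,0]^{J+1}.$$
For any $F$ on $\mathcal T$, let $\sigma^F$ be the vector of choice probabilities. By Fubini's theorem, ties have $F$-probability zero at almost every $u$. Call $F$ *regular* if $\sigma^F$ agrees almost everywhere on $U$ with a $C^1$ function.

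For a pair of goods $e=\{k,l\}$ with $k>l$, put
$$v_e=\iota_k-\iota_l,\qquad \nu_e(a)=(bv_e,-av_e)\in\mathbb R^{2J}.$$
The nonzero vector $\nu_e(a)$ is the gradient of $V_k-V_l$. Let $\mu_{e,i}$ be surface measure on the hyperplane $\{V_k=V_l\}$, divided by $|\nu_e(a)|$. For $\eta>0$, define
$$\varrho^0_e=1\Big\{V_k>\max_{m\notin e}V_m\Big\},\qquad \varrho^\eta_e=\min\Big\{1,\ \eta^{-1}\Big(V_k-\max_{m\notin e}V_m\Big)_+\Big\}.$$
Both equal one if $J=1$. The functions $\varrho_e^\eta$ are continuous in $(u,i)$ and increase to $\varrho_e^0$ as $\eta\downarrow0$. For continuous $\phi\ge0$ on $[0,1]$ and $\eta\ge0$, define a measure on $U$ by
$$c_e^\eta[\phi]=\int\phi(a)\,\varrho_e^\eta(\cdot,i)\,\mu_{e,i}\,F(di).$$

The choice vector of consumer $i$ is constant on polyhedra and jumps by $v_e$ across the facet between goods $l$ and $k$. Three-way ties have codimension two. Its distributional Jacobian is therefore $\sum_ev_e\nu_e(a)'\varrho_e^0\mu_{e,i}$. Integrating over $i$ gives
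$$B=\sum_ec_e^0[b]\,v_ev_e',\qquad S=\sum_ec_e^0[a]\,v_ev_e'.\tag{A.1}$$
If $F$ is regular, taking the trace of $B+S$ shows that every $c^0_e[1]$ has a locally bounded density on $U$. The same then holds for every $c_e^\eta[\phi]$, and we use the same symbol for the density. By disintegration,
$$c_e^\eta[\phi](u)=\int\phi(a)\,c_e^\eta(u,da)$$
for a kernel of finite nonnegative measures on $[0,1]$.

The next lemma rests on an intersection formula of the kind used for hyperplane processes (Schneider and Weil, 2008). It does not require the densities to be bounded uniformly in $n$.

**Lemma A.2.** *Let $F^n$ and $F^\infty$ be regular, with $F^n\Rightarrow F^\infty$. Fix $\eta>0$, $\chi\in C_c(U)$, pairs $e_1,\dots,e_m$, and continuous $\phi_1,\dots,\phi_m\ge0$. Suppose that $\nu_{e_1}(a_1),\dots,\nu_{e_m}(a_m)$ are linearly independent whenever $a_r\in\operatorname{supp}\phi_r$ for all $r$. Then*
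$$\int\chi\prod_{r=1}^mc_{e_r}^{\eta,n}[\phi_r]\,du\longrightarrow\int\chi\prod_{r=1}^mc_{e_r}^{\eta,\infty}[\phi_r]\,du.$$

*Proof.* Take types $\mathbf i=(i_1,\dots,i_m)$ and shifts $\mathbf d=(d_1,\dots,d_m)$ with $d_r\in\mathbb R^{2J}$. Let $H(\mathbf i,\mathbf d)$ be the intersection of the $m$ hyperplanes after the $r$th has been translated by $d_r$. Let $D(\mathbf i)$ be the square root of the Gram determinant of their normals $\nu_{e_r}(a_r)$. Define
$$I(\mathbf i,\mathbf d)=\frac{\prod_r\phi_r(a_r)}{D(\mathbf i)}\int_{H(\mathbf i,\mathbf d)}\chi(u)\prod_r\varrho^\eta_{e_r}(u-d_r,i_r)\,d\mathrm{vol}_{2J-m}(u),$$
and set $I=0$ where $D=0$. On $\{D>0\}$ the affine space $H$ varies continuously, so $I$ is continuous there. Near $\{D=0\}$ the product of the $\phi_r$ vanishes. Hence $I$ is continuous everywhere.

Let $K_t$ be a smooth probability density supported in the ball of radius $t$. For regular $F$ and small $t$, Fubini's theorem and a linear change of variables give
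$$\int\chi\prod_r\big(K_t*c^\eta_{e_r}[\phi_r]\big)\,du=\iint I(\mathbf i,\mathbf d)\prod_rK_t(d_r)\,d\mathbf d\,F^{\otimes m}(d\mathbf i).$$
Let $t\to0$ with $F$ fixed. The factors on the left are bounded on $\operatorname{supp}\chi$ and converge almost everywhere. On the right, $I$ is uniformly continuous on compact sets. Thus
$$\int\chi\prod_rc^\eta_{e_r}[\phi_r]\,du=\int I(\mathbf i,0)\,F^{\otimes m}(d\mathbf i).$$
The right side is weakly continuous in $F$. ∎

#### A.2.1. Proof of Theorem 2

*Step 1: a limiting taste distribution.* Pass to a subsequence along which the lower limit is attained, $h^n\to h^0$ almost everywhere, and $F^n\Rightarrow F^\infty$ on $\mathcal T$. At each $u\in U$ where ties are $F^\infty$-null, $\sigma^n(u)\to\sigma^{F^\infty}(u)$. Lemma A.1(ii) then gives $\sigma^{F^\infty}=\sigma^0$ almost everywhere on $U$. Thus $F^\infty$ is regular, and (A.1) under $F^\infty$ represents $B^0$ and $S^0$. We do not need $F^\infty$ to be the original taste distribution.

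*Step 2: change of variables.* Take $\chi\in C_c(U)$ with $\chi\ge0$ and $\chi(u)<w(\sigma^0(u),p)$ on its support. Substitute $s=\sigma^n(\delta,p)$ and use Lemma A.1(ii). For large $n$,
$$\int_\Omega w\,q'S^nq\,d\omega\ \ge\ \int\chi\,\det B^n\ q'S^nq\,du.\tag{A.2}$$

Fix $\eta>0$, and define $B_\eta,S_\eta$ by (A.1) with $c^\eta_e$ in place of $c_e^0$. Then $0\preceq B_\eta\preceq B$ and $0\preceq S_\eta\preceq S$. Replacing $B,S$ by $B_\eta,S_\eta$ can only lower the right side of (A.2).

*Step 3: decomposition.* For any regular $F$, put
$$y=\sum_ec_e^\eta[\sqrt{ab}]\,(q'v_e)v_e,\qquad G=\det\begin{pmatrix}B_\eta&y\\y'&q'S_\eta q\end{pmatrix}.$$
For a continuous vector field $\zeta$ on $U$, put
$$E_\zeta=2\zeta'(\operatorname{adj}B_\eta)y-\zeta'(\operatorname{adj}B_\eta)\zeta.$$
Expanding the bordered determinant gives
$$\det B_\eta\ q'S_\eta q=G+E_\zeta+(y-\zeta)'(\operatorname{adj}B_\eta)(y-\zeta).\tag{A.3}$$
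The last term is nonnegative.

*Step 4: convergence of $E_\zeta$.* By the Cauchy–Binet formula, for any vector $v$,
$$\zeta'(\operatorname{adj}B_\eta)v=\sum_{\{e_1,\dots,e_{J-1}\}}\det(v_{e_1},\dots,v_{e_{J-1}},\zeta)\det(v_{e_1},\dots,v_{e_{J-1}},v)\prod_rc^\eta_{e_r}[b].$$
Thus $E_\zeta$ is a finite sum of products of densities with continuous coefficients, and the vectors $v_e$ in each nonzero product are linearly independent. The corresponding normals are then independent for all values of the $a_r$. Indeed, subtracting the two blocks of $\sum_rt_r\nu_{e_r}(a_r)=0$ gives $\sum_rt_rv_{e_r}=0$. Lemma A.2 yields
$$\int\chi E^n_\zeta\,du\to\int\chi E^\infty_\zeta\,du.\tag{A.4}$$

*Step 5: lower semicontinuity of $G$.* Let $\kappa_e(a)=(\sqrt b\,v_e,\sqrt a\,q'v_e)\in\mathbb R^{J+1}$. The bordered matrix equals $\sum_e\int\kappa_e(a)\kappa_e(a)'\,c^\eta_e(u,da)$. The integral form of the Cauchy–Binet formula gives
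$$G=\frac1{(J+1)!}\sum_{e_0,\dots,e_J}\int N(a_0,\dots,a_J)\prod_{r=0}^Jc^\eta_{e_r}(u,da_r),$$
where, for each tuple of pairs, $N=\det(\kappa_{e_0}(a_0),\dots,\kappa_{e_J}(a_J))^2$.

We claim that $N=0$ whenever the normals $\nu_{e_r}(a_r)$ are dependent. This is clear if the $v_{e_r}$ do not span $\mathbb R^J$. Otherwise the linear relations among these $J+1$ vectors form a line. Suppose $\sum_rt_r\nu_{e_r}(a_r)=0$ with $t\ne0$. Then
$$\sum_rt_rv_{e_r}=0,\qquad\sum_rt_ra_rv_{e_r}=0.$$
Hence $(t_ra_r)_r$ is proportional to $t$, so $a_r$ takes a single value on $\{r:t_r\ne0\}$. It follows that $\sum_rt_r\kappa_{e_r}(a_r)=0$, which proves the claim.

Take a finite continuous partition of unity on $[0,1]$, and form the product partition $\{\Pi_l\}$ on $[0,1]^{J+1}$. Set
$$\tilde N=\sum_l\Big(\min_{\operatorname{supp}\Pi_l}N\Big)\Pi_l.$$
Then $0\le\tilde N\le N$, and $\tilde N\to N$ uniformly as the mesh shrinks. By the claim, every term with a positive coefficient satisfies the hypothesis of Lemma A.2. Replace $N$ by $\tilde N$, let $n\to\infty$, and then refine the partition. This gives
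$$\liminf_n\int\chi G^n\,du\ge\int\chi G^\infty\,du.\tag{A.5}$$

*Step 6: conclusion.* By (A.2)–(A.5), the lower limit in the theorem is at least
$$\int\chi\Big[\det B^\infty_\eta\ q'S^\infty_\eta q-(y^\infty-\zeta)'(\operatorname{adj}B^\infty_\eta)(y^\infty-\zeta)\Big]du.$$
All limiting densities are bounded on $\operatorname{supp}\chi$. Letting $\zeta\to y^\infty$ in $L_2(\operatorname{supp}\chi)$ removes the second term. Letting $\eta\downarrow0$ gives $\int\chi\det B^0\,q'S^0q\,du$ by monotone convergence. Finally, let $\chi$ increase to $w(\sigma^0(u),p)$ and change variables back. ∎

### A.3. Attainable limits

Let $\mathcal K\subset\mathbb R^{J\times d}$ be open and $\Phi:\mathcal K\to[0,\infty)$ continuous. A *splitting* of $X\in\mathcal K$ is a representation $X=\lambda X_1+(1-\lambda)X_2$ with $0<\lambda<1$, $\operatorname{rank}(X_1-X_2)\le1$, and the segment $[X_1,X_2]$ contained in $\mathcal K$. Following Kohn and Strang (1986), set $\Phi_0=\Phi$ and
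$$\Phi_{m+1}(X)=\inf_{\text{splittings}}\{\lambda\Phi_m(X_1)+(1-\lambda)\Phi_m(X_2)\}.$$
These functions decrease to a limit $\Phi_\infty\ge0$, which satisfies
$$\Phi_\infty(X)\le\lambda\Phi_\infty(X_1)+(1-\lambda)\Phi_\infty(X_2)\tag{A.6}$$
for every splitting. Each $\Phi_m$ is upper semicontinuous, because a splitting can be translated to nearby matrices.

The next lemma is the standard lamination construction. We include its proof to show that the constraints hold everywhere.

**Lemma A.3.** *Let $D\subset\mathbb R^d$ be bounded and open, and let $w\ge0$ be bounded and measurable. Let $g$ be $C^1$ near $\bar D$, with $\nabla g\in\mathcal K$ on $\bar D$. For each $\eta>0$, there is a smooth $\varphi$ with compact support in $D$ such that $\sup|\varphi|<\eta$, $\nabla g+\nabla\varphi\in\mathcal K$ on $\bar D$, and*
$$\int_Dw\,\Phi(\nabla g+\nabla\varphi)\le\int_Dw\,\Phi_\infty(\nabla g)+\eta.$$

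*Proof.* It suffices to prove the statement with $(\Phi_m,\Phi_{m+1})$ in place of $(\Phi,\Phi_\infty)$. Indeed, $\int w\Phi_m(\nabla g)\downarrow\int w\Phi_\infty(\nabla g)$, so we can start at a large $m$ and descend to zero in finitely many steps.

Let $x_0$ be a Lebesgue point of $\Phi_{m+1}(\nabla g)$, and put $X=\nabla g(x_0)$. Choose a splitting
$$X_1=X+(1-\lambda)v\nu',\qquad X_2=X-\lambda v\nu'$$
whose value is within $\eta$ of $\Phi_{m+1}(X)$. Choose $r>0$ such that the closed $r$-neighborhood of $[X_1,X_2]$ lies in $\mathcal K$, and $\Phi_m\le\Phi_m(X_l)+\eta$ within distance $r$ of $X_l$ for $l=1,2$. On every sufficiently small closed ball $Q\subset D$ centered at $x_0$,
$$|\nabla g-X|<r/2,\qquad\int_Q|\Phi_{m+1}(\nabla g)-\Phi_{m+1}(X)|\le\eta\,\mathrm{vol}(Q).$$

Let $\pi$ be a mollified periodic sawtooth with derivative $\dot\pi\in[-\lambda,1-\lambda]$. It can be chosen so that $\dot\pi=1-\lambda$ and $\dot\pi=-\lambda$ on fractions of the period arbitrarily close to $\lambda$ and $1-\lambda$. Let $0\le\rho\le1$ be a smooth cutoff, supported in the interior of $Q$ and equal to one on nearly all of it. Put
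$$\varphi_Q(x)=k^{-1}\rho(x)\,\pi(k\nu'x)\,v.$$
Then $\nabla\varphi_Q=\rho\dot\pi\,v\nu'+O(1/k)$. For large $k$, $\sup|\varphi_Q|<\eta$ and $\nabla g+\nabla\varphi_Q$ stays in the $r$-neighborhood of the segment, where $\Phi_m$ is bounded. Choose $\pi$ and $\rho$, and then take $k$ large. Periodic averaging gives
$$\int_Qw\,\Phi_m(\nabla g+\nabla\varphi_Q)\le\int_Qw\,\Phi_{m+1}(\nabla g)+4\eta\,(\sup w)\,\mathrm{vol}(Q).$$
By Vitali's theorem, finitely many disjoint such balls cover $D$ up to arbitrarily small measure. On the remainder, $\Phi_m(\nabla g)$ is bounded. Summing the $\varphi_Q$ and adjusting $\eta$ completes the proof. ∎

**Lemma A.4.** *Suppose $\mathcal K$ and $\Phi$ are invariant under multiplication of row $k$ by any positive number. Then $\Phi_\infty(X)=\Phi_\infty(\tilde X)$ whenever $X$ and $\tilde X$ differ only in row $k$ and $[X,\tilde X]\subset\mathcal K$.*

*Proof.* Row scaling maps splittings to splittings, so $\Phi_\infty$ inherits the invariance. Fix the other rows, and identify $X,\tilde X$ with their $k$th rows $r,\tilde r$. Choose $t>0$ so small that $[r,r-t\tilde r]\subset\mathcal K$. For $\lambda\in(0,1)$,
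$$r=\lambda\,\frac{t\tilde r}{\lambda}+(1-\lambda)\,\frac{r-t\tilde r}{1-\lambda}.$$
Every point of the corresponding segment is a positive multiple of a point of $[\tilde r,r]\cup[r,r-t\tilde r]$, so this is a splitting. By (A.6) and invariance,
$$\Phi_\infty(r)\le\lambda\Phi_\infty(\tilde r)+(1-\lambda)\Phi_\infty(r-t\tilde r).$$
Let $\lambda\to1$, and then exchange $r$ and $\tilde r$. ∎

#### A.3.1. Proof of Theorem 1

By a diagonal argument, the set of limits along uniformly convergent sequences is closed in $[0,\infty]$. Put $w=fp_j/s_j$.

*Part 1.* Let
$$\mathcal K=\{(A,C):A^{-1}\in\mathcal M,\ A^{-1}C\in\mathcal M\},\qquad\Phi(A,C)=|(A^{-1}C)_{jj}-c|,$$
where $c>0$. Both are invariant under positive scaling of any row, since $\mathcal M$ is invariant under positive scaling of any column. Changing one row at a time, Lemma A.4 shows that $\Phi_\infty$ is locally constant. The set $\mathcal K$ is homeomorphic to $\mathcal M\times\mathcal M$ and hence connected. Since $\Phi$ vanishes somewhere, $\Phi_\infty\equiv0$.

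Lemma A.3 with $D=\Omega$, together with (F1), gives $h^n\in\mathcal H_C$ with $h^n\to h^0$ uniformly and $\int w|S^n_{jj}-c|\to0$. Thus $\theta(h^n)\to c\int w$. As $c>0$ is arbitrary, the claim follows.

*Part 2, lower bound.* In $\mathcal H_I$ we have $S=\beta B$. Since $A$ is nonnegative and $B_{kj}<0$ for $k\ne j$,
$$1=\sum_kA_{jk}B_{kj}\le A_{jj}B_{jj}.$$
Hence, for every $\zeta\in C_c(\Omega)$,
$$\theta(h^n)\ge\beta^n\int\frac w{A^n_{jj}}\ge\beta^n\int w\,(2\zeta-\zeta^2A^n_{jj}).$$
If $\|h^n-h^0\|\to0$, the derivatives of $h^n$ converge as distributions on $\Omega$. In particular, $\beta^n\to\beta^0$. The functions $A^n_{jj}$ are nonnegative, so they also converge against every test function in $C_c(\Omega)$. Let $n\to\infty$, and then let $\zeta\to1/A^0_{jj}$ boundedly. This gives $\liminf\theta(h^n)\ge\theta^{\rm Cour}(h^0)$.

*Part 2, attainment.* Let $\mathcal K=\{A:A^{-1}\in\mathcal M\}$ and $\Phi(A)=(A^{-1})_{jj}$. Both are invariant under positive scaling of any row $k\ne j$. By Lemma A.4, $\Phi_\infty$ is locally constant on the slice $\{\tilde A\in\mathcal K:\tilde A_{j\cdot}=A_{j\cdot}\}$. Inversion maps this slice onto the convex set
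$$\{\tilde B\in\mathcal M:A_{j\cdot}\tilde B=\iota_j'\}.$$
The slice is therefore connected, and $\Phi_\infty$ is constant on it. Replace column $j$ of $A^{-1}$ by
$$\frac{\iota_j-t\sum_{k\ne j}\iota_k}{A_{jj}-t\sum_{k\ne j}A_{jk}}.$$
For small $t>0$, the result lies in that convex set. Letting $t\to0$ gives $\Phi_\infty(A)\le1/A_{jj}$.

Apply Lemma A.3 to $g^0$, with $D$ the projection of $\Omega$ onto shares and weight $\beta^0\int w\,dp$. Together with (F1) and the lower bound, this shows that $\theta^{\rm Cour}(h^0)$ is attained along a uniformly convergent sequence.

Next, take any $h\in\mathcal H_I$ and replace $g_j$ by $g_j+\lambda\sin(kg_j)/k$, where $0\le\lambda<1$. The result stays in $\mathcal H_I$, and $S_{jj}$ is divided by $1+\lambda\cos kg_j$. Since $g_j(s)$ has a density, the mean elasticity tends to $\theta(h)/\sqrt{1-\lambda^2}$ as $k\to\infty$. A diagonal argument gives every value in $[\theta^{\rm Cour}(h^0),\infty]$.

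*Part 3.* The lower bound is Theorem 2 with $q=\iota_j$.

For attainment, note that the demand generated by (3) is a proper map into $\Delta$. Indeed, as $|\delta|\to\infty$, the range of $\delta_0,\dots,\delta_J$ diverges and the smallest share tends to zero. By (F1), finite mixtures of logit models belong to $\mathcal H_R$. Since $\mathcal M$ is convex, $\mathcal H_R$ is also closed under mixing of taste distributions.

Let $F^0$ be the distribution of $(\alpha,\epsilon)$ for $h^0$, and choose finitely supported distributions converging weakly to it. Suppose the $n$th has masses $\pi_i$ and price coefficients $\alpha_i>0$. Add independent Gumbel shocks of scale $t$. If $s_{ij}$ is the probability that type $i$ buys good $j$, then
$$S_{jj}=\frac1t\sum_i\pi_i\alpha_is_{ij}(1-s_{ij})\ \ge\ \frac{\min_i\alpha_i}{2t}\,\operatorname{dist}(s_j,\Sigma),$$
where $\Sigma$ is the finite set of subset sums of the $\pi_i$. The inequality follows by rounding each $s_{ij}$ to zero or one. The distance is positive almost surely and does not depend on $t$. We can thus choose $t\le1/n$ so that the resulting model satisfies $\theta(h^n)\ge n$.

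These taste distributions still converge weakly to $F^0$, under which ties are null. Hence $\sigma^n\to\sigma^0$ pointwise, and Lemma A.1(i) shows that $\infty$ is attained.

Finally, fix $c\in[\theta(h^0),\infty)$. By the implicit function theorem and compactness of $\bar\Omega$, the mean elasticity of $\lambda\sigma^n+(1-\lambda)\sigma^0$ is continuous in $\lambda\in[0,1]$. For $n>c$, it equals $c$ at some $\lambda_n$. These mixtures converge pointwise to $\sigma^0$, and Lemma A.1(i) applies again. ∎

### A.4. Inference

**Lemma A.5.** *Every sequence in $\mathcal H_I$ or $\mathcal H_R$ that is uniformly bounded on $\Omega$ has a subsequence that converges continuously at almost every point of $\Omega$.*

*Proof.* In $\mathcal H_I$, each component of $h$ is nondecreasing in all its arguments. Apply (F2) on countably many boxes covering $\Omega$.

In $\mathcal H_R$, use (F2) to extract a subsequence such that $\sigma^n$ converges continuously at almost every $(\delta,p)$. Fix a $p$ for which this holds at almost every $\delta$, and let $p^n\to p$. The potentials $W^n(\cdot,p^n)$ of (F3) are 1-Lipschitz and vanish at zero, and their gradients converge almost everywhere. They therefore converge locally uniformly to a convex function $W_p$ that does not depend on the sequence $p^n$.

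Let $s^n\to s\in\Omega_p$. The sequence $h^n(s^n,p^n)$ is bounded, and each limit point $\delta$ satisfies $s\in\partial W_p(\delta)$. Equivalently, $\delta$ is a subgradient of the conjugate $W_p^*$ at $s$. The conjugate is thus finite on the open set $\Omega_p$ and differentiable almost everywhere there. At those points the limit is unique. The set of points of continuous convergence is Borel, so Fubini's theorem completes the proof. ∎

#### A.4.1. Proof of Theorem 3

Let $h^n\in\mathcal H$ converge to $h^0$ uniformly on $\Omega$. Under $P^0$, define
$$x^n=\Psi^n(x,\tilde z)\equiv x+\mathbb E[h^n(\omega)-h^0(\omega)\mid x,\tilde z],$$
and let $P^n$ be the distribution of $(\omega,x^n,\tilde z)$. By Assumption 2, $\Psi^n(\cdot,\tilde z)$ converges to the identity in $C^1(\mathcal X)$, uniformly in $\tilde z$. Since $\mathcal X$ is convex, the map is injective for large $n$. Then $(x^n,\tilde z)$ and $(x,\tilde z)$ generate the same $\sigma$-field. Completeness is preserved, the density of $\omega$ is unchanged, and
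$$\mathbb E[h^n(\omega)\mid x^n,\tilde z]=x^n.$$
Thus $(P^n,h^n)\in\mathcal P$ for large $n$.

We next show that $P^n\to P^0$ in total variation. Take a continuous density with compact support in $\mathcal X$. The density of its image under $\Psi^n(\cdot,\tilde z)$ converges pointwise wherever the original is positive, and hence in $L_1$ by Scheffé's lemma. This extends to every density, because taking images is an $L_1$ contraction. Apply it conditionally on $(\omega,\tilde z)$ and use dominated convergence.

For fixed $T$, the probability of every sample event under $P^n$ therefore converges to its probability under $P^0$. By Theorem 1, we may choose $h^n$ with $\theta(h^n)\to\infty$. Then $P^0(\hat U\ge c)\ge1-\tau$ for every finite $c$, which proves part 1. Choosing instead $\theta(h^n)\to\underline\theta(h^0)$ gives $P^0(\hat L\le\underline\theta(h^0)+\eta)\ge1-\tau$ for every $\eta>0$, which proves part 2. ∎

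#### A.4.2. Proof of Theorem 4

The objective in (4) is continuous, and the constraints are open, in the separable $C^1$ topology on $\bar\Omega$. The infimum can thus be taken over a fixed countable set, and $\hat\theta_T$ is measurable.

*Part 1.* The summands of $\hat Q(h^0)$ are centered, and $\mathbb E|h^0(\omega)-x|^2\le\mathbb E|h^0(\omega)|^2\le M^2$ by (1). Hence $\mathbb E\hat Q(h^0)\le M^2/T$. By Markov's inequality, $h^0$ is feasible in (4) with probability at least $1-\tau$. On that event, every $h\in\mathcal H$ sufficiently close to $h^0$ in the uniform norm is also feasible. Theorem 1 then gives $\hat\theta_T\le\underline\theta(h^0)$.

*Part 2.* There is nothing to prove for $\mathcal H_C$. For the other classes, work on the probability-one event that the empirical distribution $P_T$ converges weakly to $P$ and $|x_t|\le M$ for all $t$.

Suppose that, along a subsequence, there are feasible $h^T$ with $\theta(h^T)\le\underline\theta(h^0)-\eta$ for some $\eta>0$. By Lemma A.5, we may assume that $h^T$ converges continuously at almost every point to a bounded function $h^*$. The extended continuous mapping theorem (van der Vaart, 2000, Theorem 18.11) and boundedness give
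$$\int\psi_m(z)\{h^T(\omega)-x\}\,dP_T\longrightarrow\mathbb E[\psi_m(z)\{h^*(\omega)-x\}]$$
for every $m$. The left side tends to zero, because $\hat Q(h^T)<M^2/(T\tau_T)$. Hence $\mathbb E[h^*(\omega)-h^0(\omega)\mid z]=0$, and completeness gives $h^*=h^0$ almost everywhere. By bounded convergence, $\|h^T-h^0\|\to0$. This contradicts Theorem 1.

The final assertion combines the two parts. ∎
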